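\documentclass[11pt]{article}

\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}

\newcommand{\minradius}{\textnormal{\textsc{polytope-min-radius}}}
\newcommand{\subsetsum}{\textnormal{\textsc{subset-sum}}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\conv}{Conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Stable matrices in a polytope: \\ Matching upper and lower complexity bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vlassis and Jungers proved that it is NP-hard to decide whether the convex hull of $k$ rational $n\times n$ matrices contains a stable matrix. We determine how the cost of this problem depends on $n$ and $k$. We give a deterministic algorithm whose running time is polynomial in $\binom{n^2+k}{k}$ and the input length, and a reduction showing that, under the Exponential Time Hypothesis (ETH), this is optimal up to a constant factor in the exponent. Both results hold in discrete and in continuous time. For $k=n^2$, the lower bound under ETH rises from $2^{\Omega(n)}$ to $2^{\Omega(n^2)}$. It already applies to telling a polytope that contains a nilpotent matrix from one that contains no stable matrix. In contrast, for $k\ge n$, stability of \emph{all} matrices in the polytope can be decided in time polynomial in $\binom{n+k}{k}$ and the input length. Under ETH, stabilizability is therefore strictly harder than stability.
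\end{abstract}

\section{Introduction}

A common way to describe a linear system that is only partly known, or that can be tuned, is to confine its matrix to a polytope. One then studies the system
\begin{equation}
x(t+1)=A\,x(t)\qquad\text{or}\qquad \dot x(t)=A\,x(t),
\end{equation}
where $A$ is constant in time and belongs to $P=\conv\{A_1,\dots,A_k\}\subset\re^{n\times n}$. This is the setting of \emph{fixed uncertainty}. The matrix $A$ is called \emph{stable} if its spectral radius $\rho(A)$ is less than one (discrete time), or if all its eigenvalues have negative real part (continuous time). There are two basic questions.

\begin{problem}{\tt[Stabilizability]}
Given $A_1,\dots,A_k\in\Q^{n\times n}$, is some matrix of $P$ stable?
\end{problem}

\begin{problem}{\tt[Stability]}
Given $A_1,\dots,A_k\in\Q^{n\times n}$, is every matrix of $P$ stable?
\end{problem}

Both are NP-hard. Gurvits and Olshevsky \cite{GO} proved this for stability in continuous time, and Vlassis and Jungers \cite{VJ} settled the three other cases. The central result of \cite{VJ} is the NP-hardness of discrete-time stabilizability, called \minradius{} there (see also \cite{Fercoq}). Earlier results concern interval families \cite{Nem,BT}. More recently, static output feedback stabilization was shown to be NP-hard \cite{ACNT,BS,Lofberg}, and complete for the existential theory of the reals \cite{Liu}.

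These results leave the actual cost of stabilizability undetermined. The reduction of \cite{VJ} spends one state variable on each vertex of a graph. Under the Exponential Time Hypothesis (ETH), which asserts that \textsc{3-sat} on $v$ variables needs time $2^{\Omega(v)}$ \cite{IPZ}, it gives a lower bound of $2^{\Omega(n)}$. The later reductions known to us also use at least one state variable per encoded variable. On the other side, a search for a Lyapunov matrix involves about $n^2/2$ unknowns, and general algebraic methods take time $(nk)^{O(\min(k,n^2))}$, up to a factor polynomial in the input length. Since stability is a condition on only $n$ eigenvalues, one might hope to replace $n^2$ by $n$ in this exponent.

We show that under ETH this is impossible, and we identify the correct bound. Write
\[
\beta(a,b)=\binom{a+b}{a}.
\]
Our main result (Theorem~\ref{thm-lower}) encodes a \subsetsum{} instance with $\Omega(\log\beta(n^2,k))$ numbers in $k$ matrices of size $n\times n$, for all $n$ and $k$. Theorem~\ref{thm-upper} gives an algorithm that is polynomial in $\beta(n^2,k)$ and the input length. For stability with $k\ge n$, the corresponding quantity is the much smaller $\beta(n,k)$ (Theorem~\ref{thm-stab}). The smaller upper bound also holds for stabilizability of nonnegative matrices. Thus, under ETH, no construction with nonnegative matrices, such as that of \cite{VJ}, can give Theorem~\ref{thm-lower}. Table~\ref{table} collects the bounds.

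\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|c|}
\hline
 & $k=n$ & $k=n^2$ & $k=n^3$\\
\hline
Stabilizability, reduction of \cite{VJ} & $2^{\Omega(n)}$ & $2^{\Omega(n)}$ & $2^{\Omega(n)}$\\
\hline
Stabilizability, this paper & $2^{\Theta(n\log n)}$ & $2^{\Theta(n^2)}$ & $2^{\Theta(n^2\log n)}$\\
\hline
Stability, this paper & $2^{\Theta(n)}$ & $2^{\Theta(n\log n)}$ & $2^{\Theta(n\log n)}$\\
\hline
\end{tabular}
\caption{Running times in discrete and continuous time, up to factors polynomial in the input length. The lower bounds assume ETH.}
\label{table}
\end{table}

Throughout, $L$ is the bit length of the input, running times count bit operations, logarithms are in base two, and $\|\cdot\|$ is the Euclidean or spectral norm. The function $\beta$ is symmetric and increasing. It satisfies $\beta(a+a',b)\le\beta(a,b)\beta(a',b)$, so multiplying its arguments by constants raises it to at most a constant power. For $1\le a\le b$ we have
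\begin{equation}\label{eq-beta}
(1+b/a)^a\le\beta(a,b)\le\min\{(2eb/a)^a,\,(b+1)^a\}.
\end{equation}

\section{Discrete-time systems}

We first prove the lower bound for stabilizability, then describe the algorithm, and finally compare with stability.

\subsection{Stabilizability: the lower bound}

We reduce from the following NP-complete problem.

\begin{problem}[\subsetsum]
Given a list of $p$ nonnegative integers and an integer $T$, does some sublist have sum $T$?
\end{problem}

\begin{theorem}\label{thm-lower}
Let $c=2^{-17}$. Given positive integers $n,k$ and an instance of \subsetsum{} with $p\le c\log\beta(n^2,k)$ numbers, one can compute, in time polynomial in $n$, $k$ and the length of the instance, a list of $k$ integer $n\times n$ matrices whose convex hull $P$ has the following properties.
\begin{enumerate}[(i)]
\item If the instance is solvable, then $P$ contains a nilpotent matrix.
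\item Otherwise, every matrix of $P$ has an eigenvalue with real part greater than one.
\end{enumerate}
\end{theorem}

We first express the instance as a sum of products of affine functions,
\begin{equation}\label{eq-F}
F(x)=\sum_{a=1}^{q}\prod_{j=1}^{d}\ell_{aj}(x),\qquad x\in\re^r,\quad d\ge2,
\end{equation}
where the $\ell_{aj}$ have integer coefficients. Next we approximate $F$ by the trace of a product of $d$ matrices of size only $O(\sqrt{qd})$. This is where the dimension is saved. Finally we add a few free parameters that can move all eigenvalues of the product but can hardly change its trace, so that the trace becomes the only obstacle to stabilization.

\begin{lemma}\label{lem-encode}
Let $t,g\ge1$ be integers and $D=2^g$. Given a \subsetsum{} instance with at most $tg$ numbers, one can compute an integer $R\ge1$ and an expression \eqref{eq-F} with either of the parameter sets
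\[
\textnormal{(a)}\ \ (r,q,d)=(tD,\,3t+1,\,2),\qquad
\textnormal{(b)}\ \ (r,q,d)=(t,\,t+1,\,2D),
\]
in time polynomial in $t$, $D$ and the length of the instance, such that the following holds. If the instance is solvable, then $F(x)=0$ for some $x\ge0$ with $\|x\|_1\le R$. Otherwise $F(x)\ge1$ for all $x\ge0$.
\end{lemma}

\begin{proof}
Pad the list with zeros and split it into $t$ groups of $g$ numbers. Let $\sigma_{i1},\dots,\sigma_{iD}$ be the subset sums of group $i$. Let $H$ be the largest of all the $\sigma_{ij}$, and put $R=t(H+1)$. We construct linear forms $z_1,\dots,z_t$ and a polynomial $F_0$, nonnegative for $x\ge0$, with two properties:
\begin{itemize}
\item for every choice $(j_1,\dots,j_t)$ there is $x\ge0$ with $\|x\|_1\le R$, $F_0(x)=0$ and $z_i(x)=\sigma_{ij_i}$ for all $i$;
\item if $x\ge0$ and $F_0(x)<1$, then each $z_i(x)$ is within $1/(4t)$ of one of $\sigma_{i1},\dots,\sigma_{iD}$.
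\end{itemize}
We then take $F=F_0+4(z_1+\dots+z_t-T)^2$. A solution of the instance gives the required zero of $F$. Conversely, if $x\ge0$ and $F(x)<1$, then some choice satisfies $|\sum_i\sigma_{ij_i}-T|<\frac14+\frac12$, and by integrality it is a solution.

For (a), take variables $x_{ij}$ with $i\le t$ and $j\le D$. Put $\kappa=4t(H+1)$ and
\begin{gather*}
\mu_i=\sum_jx_{ij},\qquad z_i=\sum_j\sigma_{ij}x_{ij},\qquad \nu_i=\sum_j\sigma_{ij}^2x_{ij},\\
F_0=\kappa^2\sum_{i=1}^t\big[(\mu_i-1)^2+\mu_i\nu_i-z_i^2\big].
\end{gather*}
The first property holds at the zero-one vector that marks the choice. Now let $x\ge0$. If $\mu_i=0$ then $\mu_i\nu_i-z_i^2=0$, and otherwise
\[
\mu_i\nu_i-z_i^2=\sum_j\frac{x_{ij}}{\mu_i}(\mu_i\sigma_{ij}-z_i)^2\ge\min_j\,(\mu_i\sigma_{ij}-z_i)^2 .
\]
So $F_0\ge0$. If $F_0<1$, then for each $i$ we have $|\mu_i-1|<1/\kappa$, and $|\mu_i\sigma_{ij}-z_i|<1/\kappa$ for some $j$. Hence $|z_i-\sigma_{ij}|<(H+1)/\kappa=1/(4t)$.

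For (b), take $z_i=x_i$ and $F_0=(4t)^{2D}\sum_{i=1}^t\prod_{j=1}^D(x_i-\sigma_{ij})^2$. Both properties are immediate. The last product in $F$ is padded with factors equal to one.
\end{proof}

\begin{lemma}\label{lem-trace}
Given an expression \eqref{eq-F} and an integer $R\ge1$, one can compute in polynomial time an integer $w\le\min\{q,4\sqrt{qd}\}$ and $w\times w$ matrices $X_1(x),\dots,X_d(x)$, affine in $x$ with rational coefficients, such that
\[
\big|\tr\big(X_1(x)\cdots X_d(x)\big)-F(x)\big|\le\tfrac1{16}\qquad\text{whenever }\|x\|_1\le2R.
\]
\end{lemma}

\begin{proof}
Let $h=\lceil\sqrt{qd}\,\rceil$ and $w=\min\{q,2h\}$. There are at least $q$ arithmetic progressions $(i_1,\dots,i_d)$ with terms in $\{1,\dots,w\}$, constant ones included. Indeed, if $w=q$ the constant ones suffice. If $w=2h$, take any first term in $\{1,\dots,h\}$ and any difference in $\{0,\dots,\lfloor h/d\rfloor\}$, which gives at least $h^2/d\ge q$ progressions. Assign distinct progressions to the indices $a=1,\dots,q$.

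Write $i_{d+1}=i_1$, and let $\eta\in(0,1]$. If $(i_1,\dots,i_d)$ is the progression assigned to $a$, set
\[
(X_j)_{i_j,i_{j+1}}=
\begin{cases}
\eta^{(d-1)(i_{j+1}-i_j)^2}\,\ell_{aj}(x), & j<d,\\
\eta^{-(i_d-i_1)^2}\,\ell_{ad}(x), & j=d.
\end{cases}
\]
All other entries are zero. No entry is assigned twice, because for each $j$ the pair $(i_j,i_{j+1})$ determines the progression.

The trace of $X_1\cdots X_d$ is a sum over all $i\in\{1,\dots,w\}^d$. Each nonzero term is a product of $d$ of the functions $\ell_{aj}$, multiplied by $\eta^{e(i)}$, where
\[
e(i)=(d-1)\sum_{j=1}^{d-1}(i_{j+1}-i_j)^2-(i_d-i_1)^2 .
\]
By the Cauchy--Schwarz inequality the integer $e(i)$ is nonnegative, and it is zero exactly when $i$ is an arithmetic progression. An unassigned progression contributes nothing, since then $(X_1)_{i_1,i_2}=0$. The terms with $e(i)=0$ therefore add up to $F(x)$.

Let $\Gamma\ge1$ be an integer bounding all $|\ell_{aj}(x)|$ for $\|x\|_1\le2R$. The remaining terms contribute at most $\eta(w\Gamma)^d$ in absolute value, so we take $\eta=(w\Gamma)^{-d}/16$. The exponents of $\eta$ in the entries are at most $dw^2$ in absolute value, so all coefficients have polynomial length.
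\end{proof}

Let $e_1,\dots,e_w$ be the standard basis of $\re^w$, and let $J$ be the shift matrix: $Je_1=0$ and $Je_i=e_{i-1}$ for $i>1$.

\begin{lemma}\label{lem-place}
If $E\in\re^{w\times w}$ and $\|E\|\le1/(4w^2)$, then $J+E+e_wu^\top$ is nilpotent for some $u\in\re^w$ with $\|u\|_1\le1$ and $u_w=-\tr E$.
\end{lemma}

\begin{proof}
Put $N=J+E$. For $j\le w$ we have $\|N^j-J^j\|\le(1+\|E\|)^j-1\le2j\|E\|$. The controllability matrix $C=[e_w,Ne_w,\dots,N^{w-1}e_w]$ is therefore within $w^2\|E\|\le\frac14$ of the orthogonal matrix $[e_w,\dots,e_1]$. So $C$ is invertible and $\|C^{-1}\|\le2$. By Ackermann's pole placement formula \cite{Ack}, the choice $u^\top=-e_w^\top C^{-1}N^w$ gives $N+e_wu^\top$ the characteristic polynomial $s^w$. Since $J^w=0$, we get $\|u\|\le4w\|E\|\le1/w$, and so $\|u\|_1\le1$. Finally, a nilpotent matrix has trace zero, which gives $u_w=-\tr E$.
\end{proof}

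\begin{lemma}\label{lem-pack}
Given an expression \eqref{eq-F} and an integer $R\ge1$, one can compute in polynomial time at most $r+2q$ integer matrices, of size at most $8\sqrt{qd^3}$, whose convex hull $P$ has the following properties.
\begin{enumerate}[(i)]
\item If $F(x)=0$ for some $x\ge0$ with $\|x\|_1\le R$, then $P$ contains a nilpotent matrix.
\item If $F(x)\ge1$ for all $x\ge0$, then every matrix of $P$ has an eigenvalue with real part greater than one.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem-trace} and put $Y(x)=X_1(x)\cdots X_d(x)$. From bounds on the entries of the $X_j$, compute a positive integer $\Lambda$ with $4w^2\|Y(x)\|\le\Lambda$ for $\|x\|_1\le2R$. For $u\in\re^w$ let $Z(u)=\Lambda(J+e_wu^\top)$, and define
\[
G_1=\begin{bmatrix}X_1&Z\\0&0\end{bmatrix},\qquad
G_j=\begin{bmatrix}X_j&0\\0&I\end{bmatrix}\ \ (1<j<d),\qquad
G_d=\begin{bmatrix}X_d&0\\I&0\end{bmatrix}.
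\]
Then $G_1\cdots G_d=\diag(Y+Z,0)$. The block cyclic matrix
\[
M(x,u)=\begin{bmatrix}0&G_1&&\\&\ddots&\ddots&\\&&0&G_{d-1}\\G_d&&&0\end{bmatrix}
\]
is affine in $(x,u)$, has size $2wd\le8\sqrt{qd^3}$, and satisfies
\begin{equation}\label{eq-char}
\det(sI-M)=\det(s^dI-G_1\cdots G_d)=s^{wd}\det(s^dI-Y-Z).
\end{equation}
Let $Q\subset\re^r\times\re^w$ be the convex hull of the $r+2w\le r+2q$ points
\[
(2Re_i,0)\ \ (i\le r),\qquad(0,\pm4e_i)\ \ (i<w),\qquad\big(0,\pm e_w/(4\Lambda)\big),
\]
where $e_i$ denotes a standard basis vector of the appropriate space. Since $0\in Q$, the polytope $Q$ consists of the points with $x\ge0$ and
\begin{equation}\label{eq-Q}
\frac{\|x\|_1}{2R}+\frac14\sum_{i<w}|u_i|+4\Lambda|u_w|\le1 .
\end{equation}
The set $M(Q)$ is the convex hull of the images of the listed points.

In case (i), let $x$ be the given zero of $F$. Lemma~\ref{lem-place} with $E=Y(x)/\Lambda$ gives $u$ such that $Y+Z$ is nilpotent, $\|u\|_1\le1$ and $\Lambda|u_w|=|\tr Y|\le\frac1{16}$. The left side of \eqref{eq-Q} is at most $\frac12+\frac14+\frac14$. So $(x,u)\in Q$, and $M(x,u)$ is nilpotent by \eqref{eq-char}.

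In case (ii), every $(x,u)\in Q$ satisfies
\[
\tr(Y+Z)=\tr Y+\Lambda u_w\ge1-\tfrac1{16}-\tfrac14>\tfrac12 .
\]
Hence $Y+Z$ has an eigenvalue $\mu$ with real part greater than $1/(2w)$. Its principal $d$th root $\lambda$ is an eigenvalue of $M(x,u)$ by \eqref{eq-char}. We have $|\lambda|\ge\min\{1,|\mu|\}\ge1/(2w)$ and $|\arg\lambda|\le\pi/4$, so $\lambda$ has real part greater than $1/(4w)$.

It remains to multiply the $r+2w$ matrices by $4w$ times a positive common denominator of their entries.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-lower}]
Let $a=\min\{n^2,k\}$ and $b=\max\{n^2,k\}$. If $a<2^{13}$, then $2^p\le b+1$ by \eqref{eq-beta}. In that case we solve the instance by enumeration and output $k$ copies of $0$ or of $2I$.

Otherwise put $t=\lfloor a/2^{13}\rfloor$, $g=1+\lfloor\log_8(b/a)\rfloor$ and $D=2^g$. Then $b/a<D^3\le8b/a$, and
\begin{equation}\label{eq-par}
2^{-14}a\le t\le2^{-13}a,\qquad tD^3\le2^{-10}b .
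\end{equation}
By \eqref{eq-beta}, $\log\beta(a,b)\le a(3+3g)\le6ag\le2^{17}tg$. Thus $p\le tg$, and we may apply Lemma~\ref{lem-encode} followed by Lemma~\ref{lem-pack}.

If $k\ge n^2$, we use form (a), where $q\le4t$. We obtain at most $tD+8t\le5tD\le k$ matrices, and the square of their size is at most $2^{11}t\le n^2$.

If $k<n^2$, we use form (b), where $q\le2t$. We obtain at most $5t\le k$ matrices, and the square of their size is at most $2^{10}tD^3\le n^2$.

Adding zero rows and columns, and repeating matrices, brings the sizes to exactly $n$ and $k$ and preserves (i) and (ii).
\end{proof}

The choice $n=k=p/c$ recovers the NP-hardness of \minradius. The full theorem gives the following lower bounds.

\begin{corollary}\label{cor-eth}
Assume ETH. The following statements hold for \minradius, even on inputs promised to satisfy one of the two conclusions of Theorem~\ref{thm-lower}.
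\begin{enumerate}[(i)]
\item Let $k(n)$ be nondecreasing, unbounded, and computable in time polynomial in $n$ and $k(n)$, with $k(n+1)=O(k(n))$. There is $\delta>0$ such that no algorithm solves the instances with $k=k(n)$ in time $\beta(n^2,k)^{\delta}L^{O(1)}$.
\item There is $\delta>0$ such that no algorithm runs in time $O(L^{\delta n^2})$ for any sufficiently large fixed $n$, or in time $O(L^{\delta k})$ for any sufficiently large fixed $k$.
\item No algorithm runs in time $2^{o(n^2)}$ on the instances with $k=n^2$ whose entries are integers bounded by a suitable fixed polynomial in $n$.
\end{enumerate}
\end{corollary}

\begin{proof}
By the sparsification lemma \cite{IPZ}, ETH implies that \textsc{3-sat} with $s$ clauses needs time $2^{\Omega(s)}$. The textbook reduction to \subsetsum{} \cite[Chapter~34]{CLRS} produces $O(s)$ numbers of $O(s)$ bits. Hence there is $\gamma>0$ such that \subsetsum{} with $p$ numbers of $O(p)$ bits cannot be solved in time $O(2^{\gamma p})$.

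(i) Given $p$, take the least $n$ with $c\log\beta(n^2,k(n))\ge p$. The growth condition gives $\log\beta(n^2,k)=O(p)$. Since $\min\{n^2,k\}\to\infty$, \eqref{eq-beta} gives $\log(nk)=o(p)$. The reduction and the supposed algorithm together take time $2^{O(\delta p)+o(p)}$, which is impossible for small $\delta$.

(ii) For fixed $n$ take $k=n^22^{\lceil p/(cn^2)\rceil}$, so that $c\log\beta(n^2,k)\ge p$. For large $p$, the time of the reduction and the length $L$ are both $2^{O(p/n^2)}$, with an absolute constant in the exponent. The total time would be $2^{O(p/n^2)}+2^{O(\delta p)}$, which is impossible for large $n$ and small $\delta$. For fixed $k$, argue in the same way with the least $n$ such that $n^2\ge k2^{\lceil p/(ck)\rceil}$.

(iii) Here we start from \textsc{one-in-three 3-sat}, to which \textsc{3-sat} reduces with a linear increase in size \cite{Schaefer}. Let $s$ be the total number of variables and clauses. Take a real variable $x_l$ for each literal $l$, and put
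\[
F=100\sum_{\text{variables }v}\big[(x_v+x_{\neg v}-1)^2+x_vx_{\neg v}\big]
+100\sum_{\text{clauses }C}\Big(\sum_{l\in C}x_l-1\Big)^2 .
\]
A valid assignment gives a zero with $\|x\|_1\le s$. Conversely, let $x\ge0$ and $F(x)<1$. For each $v$, one of $x_v,x_{\neg v}$ is below $\frac1{10}$ and the other is within $\frac15$ of one. After rounding, each clause sum is an integer within $\frac35+\frac1{10}$ of one, so the rounded assignment is valid. Lemma~\ref{lem-pack} with $d=2$ and $R=s$ now gives $O(s)$ matrices of size $O(\sqrt s)$, which we pad so that $k=n^2=O(s)$. For $d=2$ all the exponents $e(i)$ in Lemma~\ref{lem-trace} vanish, so we may take $\eta=1$. Then $\Lambda$ is polynomial in $s$ and $4$ is a common denominator. All entries are therefore polynomially bounded.
\end{proof}

Because the two cases of Theorem~\ref{thm-lower} have $\min_P\rho=0$ and $\min_P\rho>1$, these bounds also apply to approximating $\min_P\rho$ within any multiplicative factor.

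Two of the ingredients above come from other areas. Grouping numbers and listing their subset sums goes back to Horowitz and Sahni \cite{HS}; see \cite{PW} for lower bounds of this kind under ETH. Lemma~\ref{lem-trace} is an explicit degeneration of iterated matrix multiplication to a diagonal tensor. This method is due to Strassen \cite{Strassen} for three factors and to Vrana and Christandl \cite{VC} in general; see also \cite{CGZ}. We included a proof because we need polynomial dependence on $d$. We also note that Liu's reduction for output feedback \cite{Liu} uses free parameters to cancel coefficients of a characteristic polynomial, and obtains a spectral gap like the one in Theorem~\ref{thm-lower}. Its dimension is at least the number of encoded equations.

\subsection{Stabilizability: a matching algorithm}

\begin{theorem}\label{thm-upper}
The \minradius{} problem can be decided deterministically in time $\beta(n^2,k)^{O(1)}L^{O(1)}$.
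\end{theorem}

We use the following result \cite{Renegar,BPR}.
\begin{itemize}
\item[$(*)$] Solvability of $s$ polynomial equations and inequalities in $v$ real variables, of degree at most $d$ (with $d\ge2$) and with integer coefficients of at most $l$ bits, can be decided in time $(sd)^{O(v)}l^{O(1)}$.
\end{itemize}
Applied directly to the Schur--Cohn inequalities, $(*)$ gives the bound $(nk)^{O(k)}L^{O(1)}$. This suffices when $k\le n^{2-\Omega(1)}$, but not when $k$ is close to $n^2$. To cover all cases, we first reduce the search to two variables.

\begin{lemma}\label{lem-surface}
Let $1\le r\le m$, let $b\in\Q^m$, and let $S(x)=S_0+\sum_{i=1}^rx_iS_i$ with symmetric $S_i\in\Q^{m\times m}$. In time polynomial in $\beta(m,r)$ and the length of the data, one can compute $f=(f_1,\dots,f_r)$, with $f_i\in\Q(\varepsilon)[\tau]$, that has the following property. Suppose that $\Omega\subset\re^r$ is nonempty, bounded and open, that $S$ is invertible on $\Omega$, and that $\psi(x)=b^\top S(x)^{-1}b$ tends to $+\infty$ as $x\in\Omega$ approaches the boundary. Then there are real $\varepsilon,\tau$ at which $f$ is defined and $f(\varepsilon,\tau)\in\Omega$.
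\end{lemma}

\begin{proof}
Let $V_i=\diag(1^i,2^i,\dots,(m+1)^i)$, with rows and columns indexed by $0,\dots,m$. Put
\[
T_0=\begin{bmatrix}0&b^\top\\b&S_0\end{bmatrix}+\varepsilon V_0,\qquad
T_i=\begin{bmatrix}0&0\\0&S_i\end{bmatrix}+\varepsilon V_i\quad(1\le i\le r).
\]
In the variables $(x_0,\dots,x_r)$ and $y=(y_0,\dots,y_m)$, consider the system
\begin{equation}\label{eq-crit}
\Big(\sum_{i=0}^rx_iT_iy\Big)_j=0\quad(1\le j\le m),\qquad
y^\top T_iy=0\quad(1\le i\le r).
\end{equation}
It has $m$ equations of bidegree $(1,1)$ and $r$ of bidegree $(0,2)$ on $\PP^r\times\PP^m$. Its multihomogeneous B\'ezout number is $B=2^r\binom mr$. Call a solution \emph{normalized} if $x_0=y_0=1$, and in that case write $x=(x_1,\dots,x_r)$.

\smallskip
\emph{Step 1: for all small real $\varepsilon$ there is a normalized real solution with $x\in\Omega$.}
Fix $x^*\in\Omega$. The set $\Theta=\{x\in\Omega:\psi(x)\le\psi(x^*)+1\}$ is compact. Write
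\[
T_0+\sum_{i=1}^rx_iT_i=\begin{bmatrix}c_\varepsilon(x)&b^\top\\b&S_\varepsilon(x)\end{bmatrix},\qquad
\psi_\varepsilon=b^\top S_\varepsilon^{-1}b-c_\varepsilon .
\]
For small $\varepsilon$, the matrix $S_\varepsilon$ is invertible on $\Theta$ and $|\psi_\varepsilon-\psi|<\frac12$ there. A minimizer $x$ of $\psi_\varepsilon$ on $\Theta$ then has $\psi(x)<\psi(x^*)+1$. It is thus an interior point of $\Theta$, and a critical point of $\psi_\varepsilon$. The vector $y=(1,-S_\varepsilon(x)^{-1}b)$ satisfies the first $m$ equations, and $y^\top T_iy=-\partial\psi_\varepsilon/\partial x_i=0$.

\smallskip
\emph{Step 2: the solutions for an indeterminate $\varepsilon$.}
Call a system with these bidegrees \emph{good} if all its solutions in $\PP^r\times\PP^m$ are nonsingular and have $x_0y_0\ne0$. The system obtained by replacing each $T_i$ with $V_i$ reads
\[
y_j\sum_{i=0}^r(j+1)^ix_i=0\quad(1\le j\le m),\qquad
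\sum_{j=0}^m(j+1)^iy_j^2=0\quad(1\le i\le r).
\]
We check that it is good. The nonzero polynomial $\sum_ix_is^i$ has at most $r$ roots, so at most $r$ of $y_1,\dots,y_m$ are nonzero. All $r\times r$ minors of the coefficient matrix of the second group are nonzero, by the Vandermonde formula, so at least $r+1$ of $y_0,\dots,y_m$ are nonzero. Hence $y_0\ne0$, and exactly $r$ further coordinates are nonzero. Each choice of these coordinates prescribes $r$ nonzero roots of $\sum_ix_is^i$. This determines the point of $\PP^r$, and $x_0\ne0$. The choice also determines nonzero values for the $r$ ratios $y_j^2/y_0^2$. So there are exactly $2^r\binom mr=B$ solutions, and by B\'ezout's theorem they are all nonsingular.

Since $\PP^r\times\PP^m$ is projective, the systems that are not good form a Zariski closed set of coefficient vectors. After division by $\varepsilon$, the systems \eqref{eq-crit} lie on a line, parametrized by $1/\varepsilon$, that passes through the good system above. Therefore \eqref{eq-crit} is good over the algebraic closure $\overline\K$ of $\K=\Q(\varepsilon)$. It has exactly $B$ solutions there, all of which can be normalized.

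\smallskip
\emph{Step 3: multiplication matrices.}
Let $W_a$ be the part of bidegree $(a,2r)$ of the polynomial ring over $\K$, taken modulo the ideal generated by \eqref{eq-crit}. We claim that for $a\ge m$, evaluation at the normalized solutions is an isomorphism $W_a\otimes\overline\K\to\overline\K^B$. This is the multihomogeneous Macaulay bound \cite{BFT,BTel}, whose proof is short in our case. The $m+r$ equations cut out a finite reduced scheme in a smooth variety of dimension $m+r$, so their Koszul complex resolves its structure sheaf. After twisting by $\mathcal O(a,2r)$, the terms of the complex are sums of sheaves $\mathcal O(a-i,\,2r-i-2j)$ with $0\le i\le m$ and $0\le j\le r$. The first degree is nonnegative and the second is at least $-m$. By the K\"unneth formula, none of these sheaves has higher cohomology. Taking global sections therefore preserves exactness, which proves the claim.

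It follows that multiplication by $x_0$ is an isomorphism $W_m\to W_{m+1}$. Let $M_i\in\K^{B\times B}$ represent multiplication by $x_i$ followed by the inverse of this isomorphism. The $M_i$ are simultaneously diagonalizable over $\overline\K$, and the diagonal entries of $M_i$ are the values of $x_i$ at the normalized solutions.

\smallskip
\emph{Step 4: the map $f$.}
Put $\theta_h(x)=\sum_{i=1}^rh^ix_i$. Two distinct points $x$ have the same value of $\theta_h$ for at most $r$ integers $h$. So for some $h\in\{1,\dots,rB^2\}$, the form $\theta_h$ separates the distinct points $x$ that occur in the solutions. For this $h$, interpolation shows that the equations
\[
M_i=f_i\Big(\sum_{j=1}^rh^jM_j\Big),\qquad\deg f_i<B\qquad(1\le i\le r)
\]
can be solved over $\overline\K$. They are linear in the coefficients of the $f_i$, so they can be solved over $\K$. The algorithm finds the first $h$ for which they are solvable and outputs a solution $f$.

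Each $x_i-f_i(\theta_h(x))$ vanishes at all normalized solutions over $\overline\K$. By the Nullstellensatz, a power of it lies in the ideal generated over $\K$ by the equations \eqref{eq-crit} with $x_0=y_0=1$. These identities can be specialized at all but finitely many real $\varepsilon$. For a small $\varepsilon$ outside this finite set, the point $x\in\Omega$ of Step~1 satisfies $x=f(\varepsilon,\theta_h(x))$, as required.

\smallskip
\emph{Step 5: the cost.}
The number of monomials of bidegree $(m+1,2r)$ is $\beta(m+1,r)\beta(m,2r)\le\beta(m,r)^4$, and $B\le\beta(m,r)^2$. Thus $W_m$ and $W_{m+1}$ are cokernels of explicit matrices of size $\beta(m,r)^{O(1)}$, with entries of degree at most one in $\varepsilon$. For each $h$, the computation has a constant number of stages: choosing bases, forming the $M_i$, forming matrix powers up to $B$, and solving linear systems. Each stage is linear algebra over $\Q(\varepsilon)$. It takes time polynomial in the dimensions, degrees and coefficient lengths of its input, for instance by fraction-free elimination.
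\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-upper}]
For $k=1$ we use the Schur--Cohn test. Suppose next that $2\le k\le n^2+1$. Put $r=k-1$, $\pi=(x_1,\dots,x_r,1-\sum_ix_i)$ and $A=\sum_i\pi_iA_i$, and let
\[
\Omega=\{x\in\re^r:\ \pi_1,\dots,\pi_k>0,\ \rho(A)<1\}.
\]
This set is bounded and open. By continuity of $\rho$, it is nonempty exactly when $P$ contains a stable matrix. Consider the linear equations
\begin{equation}\label{eq-stein}
U-AX=0,\qquad X-UA^\top=I,\qquad\pi_is_i=1\quad(1\le i\le k)
\end{equation}
in the unknowns $X,U\in\re^{n\times n}$ and $s\in\re^k$. Their coefficient matrix $G(x)$ is square and affine in $x$, and their right side is a constant vector $b_1$. For $x\in\Omega$ the solution is unique, with $X=\sum_{j\ge0}A^j(A^j)^\top$. For a suitable constant vector $b_2$ we thus have
\[
b_2^\top G(x)^{-1}b_1=\tr X+\sum_is_i\ge\frac1{1-\rho(A)^2}+\sum_i\frac1{\pi_i},
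\]
which tends to $+\infty$ at the boundary of $\Omega$. Apply Lemma~\ref{lem-surface} to
\[
S=\begin{bmatrix}0&G\\G^\top&0\end{bmatrix},\qquad b=\begin{bmatrix}b_1\\b_2\end{bmatrix}.
\]
Here $\psi=2b_2^\top G^{-1}b_1$, and $m=4n^2+2k$ lies between $r$ and $8n^2$. So in time $\beta(n^2,k)^{O(1)}L^{O(1)}$ we obtain a map $f$ such that $\Omega\ne\emptyset$ if and only if $f(\varepsilon,\tau)\in\Omega$ for some real $\varepsilon,\tau$.

Substitute $x=f(\varepsilon,\tau)$ into $A$. The Schur--Cohn criterion expresses $\rho(A)<1$ by the signs of $n$ determinants of size $O(n)$, formed from the coefficients of the characteristic polynomial. As only two variables remain, these determinants can be expanded in time polynomial in $L$ and in the degrees and coefficient lengths of $f$. Add the conditions that all $\pi_i$ are positive and that the denominators of $f$ are nonzero, and clear denominators using even powers. Then $(*)$ with $v=2$ decides the resulting system within the stated time.

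If $k>n^2+1$, Carath\'eodory's theorem shows that it is enough to test every sublist of $n^2+1$ matrices. There are at most $\beta(n^2+1,k)\le\beta(n^2,k)^2$ such sublists, and each test takes time $\beta(n^2,k)^{O(1)}L^{O(1)}$.
\end{proof}

Lemma~\ref{lem-surface} follows the critical point method \cite{BPR}, with an explicit deformation in the spirit of \cite{JPT}. The number $B$ is familiar as the algebraic degree of quadratically constrained quadratic programming \cite{NR}, and randomized solvers for multihomogeneous systems are given in \cite{SS}. These techniques apply here because the equations \eqref{eq-stein} are linear in the weights and in the Lyapunov matrix separately.

\subsection{Stability and nonnegative matrices}

Instability is certified by a vector, and so is the stability of a nonnegative matrix. This replaces $n^2$ by $n$ in the bounds.

\begin{theorem}\label{thm-stab}
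Let $k\ge n$.
\begin{enumerate}[(i)]
\item Discrete-time stability can be decided in time $\beta(n,k)^{O(1)}L^{O(1)}$. So can \minradius{} for entrywise nonnegative matrices.
\item From a \subsetsum{} instance with at most $c\log\beta(n,k)$ numbers one can compute $k$ rational $n\times n$ matrices, in time polynomial in $n$, $k$ and the length of the instance, such that the following holds. If the instance is solvable, some matrix in their convex hull has a real eigenvalue greater than one. Otherwise, every matrix in their convex hull has all its eigenvalues in $[0,1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Stability fails exactly when $\lambda v\in\conv\{A_1v,\dots,A_kv\}$ for some unit vector $v\in\mathbb C^n$ and some $\lambda$ with $|\lambda|\ge1$. By Carath\'eodory's theorem in $\re^{2n}$, at most $2n+1$ of the matrices are needed. For each sublist of at most this size, write the weights as squares, and write the condition on $\lambda$ as $|\lambda|^2=1+\zeta^2$. This gives real equations of degree at most three in $O(n)$ variables. The sum of their squares is a single equation, which $(*)$ decides in time $2^{O(n)}L^{O(1)}$. There are at most $\beta(2n+1,k)\le\beta(n,k)^3$ sublists, and $2^n\le\beta(n,k)$.

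A nonnegative matrix $A$ is stable exactly when $v-Av=\mathbf 1$ for some $v\ge0$, where $\mathbf 1$ is the all-ones vector \cite[Chapter~6]{BP}. So we must decide whether $v-\mathbf 1\in\conv\{A_1v,\dots,A_kv\}$ for some $v\ge0$. The same argument applies, with $n+1$ matrices and with the entries of $v$ written as squares.

(ii) If $n<2^{13}$, solve the instance by enumeration. Otherwise choose $t$ and $D$ as in the proof of Theorem~\ref{thm-lower}, with $a=n$ and $b=k$, and take $F$ from Lemma~\ref{lem-encode}(a). Write $\frac12-F=u^\top v$, where $u(x)$ and $v(x)$ are affine vectors of length $q+1$. Divide $u$ by a positive integer so that $|u^\top v|\le\frac14$ on the simplex $\{x\ge0:\|x\|_1\le R\}$. We use the bordered form of \cite{VJ},
\[
\begin{bmatrix}0&u(x)\\v(x)^\top&1\end{bmatrix},
\]
whose eigenvalues are $0$ and $\frac12\big(1\pm\sqrt{1+4u^\top v}\,\big)$. If the instance is solvable, then $u^\top v>0$ somewhere on the simplex. Otherwise $-\frac14\le u^\top v<0$ on all of it. This gives the two conclusions. By \eqref{eq-par}, the size is $3t+3\le n$ and the simplex has $tD+1\le k$ vertices. We pad as before.
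\end{proof}

The proof of Corollary~\ref{cor-eth}(i) now shows that, under ETH, stability needs time $\beta(n,k)^{\Omega(1)}$ for every function $k(n)\ge n$ allowed there.

\section{Continuous-time systems}

The results carry over because the reductions control real parts of eigenvalues.

\begin{corollary}\label{cor-cont}
In continuous time, stabilizability can be decided in time $\beta(n^2,k)^{O(1)}L^{O(1)}$, and for $k\ge n$ stability can be decided in time $\beta(n,k)^{O(1)}L^{O(1)}$. Under ETH, stabilizability obeys the three lower bounds of Corollary~\ref{cor-eth}, and stability obeys the first of them, for $k(n)\ge n$, with $\beta(n,k)$ in place of $\beta(n^2,k)$.
\end{corollary}

\begin{proof}
For the lower bounds, subtract $I$ from every matrix produced by the reductions. A nilpotent matrix, or one with spectrum in $[0,1)$, becomes Hurwitz. A matrix with an eigenvalue of real part greater than one does not.

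For the stabilizability algorithm, define $\Omega$ using Hurwitz stability, and replace the first two equations of \eqref{eq-stein} by $AX+XA^\top=-I$. If $\alpha<0$ is the largest real part of an eigenvalue of $A$, the solution is unique and
\[
\tr X=\int_0^\infty\tr\big(e^{tA}e^{tA^\top}\big)\,dt\ge\frac1{2|\alpha|}.
\]
So $\psi$ again tends to $+\infty$ at the boundary of $\Omega$. The rest of the proof of Theorem~\ref{thm-upper} applies, with $m=2n^2+2k$ and the Routh--Hurwitz criterion. For stability, replace $|\lambda|^2=1+\zeta^2$ by $\operatorname{Re}\lambda=\zeta^2$ in the proof of Theorem~\ref{thm-stab}(i).
\end{proof}

\section{Conclusion}

NP-hardness does not distinguish between the stability and the stabilizability of a matrix polytope, but running time does. Under ETH, and up to constant factors in the exponent, stabilizability costs $\binom{n^2+k}{k}$, while stability costs $\binom{n+k}{k}$ when $k\ge n$. In this sense, the quadratic number of unknowns in a Lyapunov matrix reflects the difficulty of the problem itself.

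We have not optimized the constants, and the algorithm of Theorem~\ref{thm-upper} is not meant for practical use. For fixed $n$, it would be interesting to know the best constant in the exponent $\Theta(n^2)$. Also, the reduction of Theorem~\ref{thm-lower} uses entries with polynomially many bits. Corollary~\ref{cor-eth}(iii) shows that entries of polynomial magnitude suffice when $k=n^2$, and we leave open whether they suffice for all $n$ and $k$.

\end{document}
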